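# Causal Aldous–Hoover: Identifying Causal Structure and Hidden Confounding in a Single Exchangeable Array

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principle of independent causal mechanisms says that causal conditionals vary independently of one another. Causal discovery from grouped data needs the converse: conditionals that vary independently are causal. For exchangeable sequences the converse is false, even when all mechanisms have smooth positive densities, so existing nonparametric theory assumes it in the form of faithfulness. We prove the converse for categorical data indexed by two crossed groupings, such as users and items. We first characterize, by conditional independences, the exchangeable arrays generated by independent mechanisms. Our main theorem then considers mechanisms that vary across rows and columns without linear constraints. It shows that an outcome conditional that is independent of the propensity equals the interventional distribution. Hidden variables are allowed, there is no faithfulness or genericity assumption, and independence can be weakened to variation independence. It follows that the absence of confounding is identifiable and that, in its absence, so is the causal graph, even when mechanisms are correlated. For independent mechanisms we give a finite-sample valid test for confounding and a consistent discovery algorithm. Both use one array with one observation per cell.

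## 1 Introduction

From i.i.d. observations of two categorical variables, one cannot tell whether the first causes the second, the second causes the first, or a hidden variable causes both. Data from several environments carry more information. The *independent causal mechanism (ICM)* principle says that the factors of the causal factorization change independently between environments (Peters et al., 2017). Guo et al. (2023) expressed this principle as conditional independences of an exchangeable sequence and used them to orient every edge of a causal graph. Karlsson and Krijthe (2023) used related independences to detect hidden confounding.

Both results assume faithfulness, which here says that no non-causal factorization happens to have independent factors too. This is close to the conclusion one wants, and more variation between environments does not guarantee it. If each environment draws its joint probability table uniformly from the simplex, then every factorization of every set of variables has independent factors. Causal, anticausal and confounded conditionals all look alike.

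We show that this obstruction disappears when data are grouped in two crossed ways. Examples are users and items, students and exam questions, and senders and receivers in a network. There are three contributions.

- **A causal Aldous–Hoover theorem** (§3) shows that an exchangeable array with certain conditional independences is generated by independent mechanisms, each with its own row and column effects.
- **Independent conditionals are causal** (§4). This is the main result. It assumes a variation condition on each relevant mechanism separately, and it has no exceptional set of parameters. It yields identifiability without faithfulness, without causal sufficiency and without statistical independence of the mechanisms.
- **Causal discovery from one array** (§5) follows, because the diagonal blocks of an array are independent replicates.

Section 6 gives examples that delimit the assumptions, and Section 7 discusses related work. All proofs are in the appendices.

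## 2 Preliminaries

### 2.1 The Causal Framework

Let $\mathcal G$ be a directed acyclic graph (DAG) on $X_1,\dots,X_d$, where $X_k\in\{1,\dots,q_k\}$ and $2\le q_k<\infty$. We write $\mathbf{PA}_k$ for the parents of $k$ and $\mathbf{ND}_k$ for its non-descendants. A *table* for node $k$ is a conditional distribution $\theta_k(x_k\mid \mathbf{pa}_k)$. The tables for $k$ form a polytope $\Theta_k$. One table per node gives the distribution
$$P(x)=\prod_{k}\theta_k(x_k\mid\mathbf{pa}_k).\tag{1}$$
The distribution $P(\cdot\mid do(t))$ is obtained by replacing the tables of the nodes in a set $T$ with point masses at $t$ (Pearl, 2009).

Only a subset $O$ of the nodes is observed. The number of hidden nodes and the sizes of their alphabets are unknown. For $k\in O$, let $B_k$ consist of $k$ and all hidden nodes that have a directed path to $k$ through hidden nodes.

- Distinct $j,k\in O$ are *confounded* if $B_j\cap B_k\ne\emptyset$.
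- The *observed graph* $\mathcal G_O$ has the edge $j\to k$ if $j\in O$ is a parent of a node of $B_k$.
- A set $Z\subseteq O$ is *closed* if it contains the $\mathcal G_O$-parents of its members, and none of its members is confounded with another observed node.

Thus $O$ is closed exactly when there is no hidden confounding. Unions of closed sets are closed, so there is a largest closed set.

### 2.2 Exchangeability

Let $X_{k;ij}$ be variable $k$ in row $i$ and column $j$. The subscript $[m]$ denotes the upper-left $m\times m$ corner, as in $X_{k;[m]}$, or $T_{[m]}$ for a set of nodes $T$.

**Definition 1 (Separate exchangeability).** An infinite array is *separately exchangeable* if its law is unchanged by any finite permutation of its rows and by any finite permutation of its columns.

**Theorem 1 (Aldous, 1981; Hoover, 1979).** *An infinite array $X$ with entries in a finite set is separately exchangeable if and only if there is a Borel family of distributions $p(\cdot\,;\gamma,a,b)$ such that, for all $m$,*
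$$\mathbb P(X_{[m]}=x)=\mathbb E\prod_{i,j\le m}p(x_{ij};\gamma,a_i,b_j),$$
*where $\gamma$, the $a_i$ and the $b_j$ are independent and uniform on $[0,1]$.*

## 3 Causal Aldous–Hoover Theorem

Theorem 1 gives each row and each column one latent label, shared by all $d$ variables. The next theorem says when that label splits into independent labels, one per mechanism.

**Theorem 2 (Causal Aldous–Hoover).** *Let $X$ be an infinite array of $d$-tuples in which every finite pattern has positive probability, and let $\mathcal G$ be a DAG. The array is*

1. *separately exchangeable, and satisfies*
2. *$X_{k;[m]}\perp\!\!\!\perp\mathbf{ND}_{k;[r]}\mid\mathbf{PA}_{k;[m]}$ for all $k$ and all $m\le r$,*

*if and only if there are Borel maps $\theta_k:[0,1]^3\to\Theta_k$ such that, for all $m$,*
$$\mathbb P(X_{[m]}=x)=\prod_{k=1}^d\mathbb E\prod_{i,j\le m}\theta_k(x_{k;ij}\mid\mathbf{pa}_{k;ij};\gamma_k,a_{k,i},b_{k,j}),\tag{2}$$
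*where all $\gamma_k,a_{k,i},b_{k,j}$ are independent and uniform on $[0,1]$.*

See Appendix B for the proof. For an illustration, let rows be customers and columns be products, and let exposure to an advertisement cause a purchase. Condition 2 says that, once the exposures within a block are known, exposures elsewhere do not help to predict the purchases in that block. The theorem then gives each customer and each product two independent traits, one governing exposure and one governing the response to it.

A single array sees only one value of $(\gamma_1,\dots,\gamma_d)$, so we now condition on it. We also allow the labels of different mechanisms to be dependent.

**Definition 2 (Two-way causal model).** A *two-way causal model* consists of a DAG $\mathcal G$, Borel *mechanisms* $\theta_k:[0,1]^2\to\Theta_k$ with strictly positive entries, and laws $\mu,\nu$ on $[0,1]^d$ with positive densities. Row labels $u_i=(a_{k,i})_k\sim\mu$ and column labels $v_j=(b_{k,j})_k\sim\nu$ are drawn independently. Given the labels, the cells are independent. A cell with labels $(u,v)$ has the law $P^{uv}$ given by (1) with the tables $\theta_k(a_k,b_k)$. The model is *ICM* if $\mu$ and $\nu$ are uniform.

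Vector-valued labels can be coded in $[0,1]$, so they are included. Dependent labels describe properties of a row or column that act on several mechanisms at once. Hidden nodes describe confounders that act cell by cell. "Almost every cell" means almost every $(u,v)$, and all such null sets are Lebesgue null sets.

## 4 Identifiability Results

**Definition 3 (Variation).** A mechanism $\theta_k$ *varies across rows* if, for almost every $b$, every nonzero affine function $\ell$ on $\Theta_k$ satisfies $\ell(\theta_k(a,b))\ne0$ for almost every $a$. Variation *across columns* is defined by exchanging $a$ and $b$. A model is *variable* if all mechanisms vary across rows and those of the observed nodes also vary across columns.

This condition concerns one mechanism at a time, so it does not forbid tuning one mechanism to another. It requires neither smoothness nor full support. Logistic models with one scalar effect per row and per column satisfy it (Example 1).

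Fix disjoint sets $T,Y,Z\subseteq O$ of treatments, outcomes and covariates, where $Z$ contains no descendant of $T$. The set $Z$ may be empty, and the causal order of $T$ and $Y$ is unrestricted. Define the *propensity* and the *outcome conditional* by
$$e^{uv}(t\mid z)=P^{uv}(t\mid z),\qquad g^{uv}(y\mid t,z)=P^{uv}(y\mid t,z).$$
The *profile* $e[v]$ of a column is the vector-valued function $u\mapsto e^{uv}$, viewed in $L^2(\mu)$. Profiles of other quantities are defined in the same way.

**Definition 4 (Variation independence).** Let $\tilde v,v$ be independent column labels. We call $e$ and $g$ *variation independent* if the law of $(e[\tilde v],g[v])$ is absolutely continuous with respect to the law of $(e[v],g[v])$.

In words, the propensities of one column and the outcome conditionals of another could have occurred together. This is much weaker than statistical independence.

Let $\mathcal G^+$ be $\mathcal G$ with a new parent $I_k$ attached to each $k\in T$. We compare four statements.

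- **(a)** $T\cup Z$ d-separates $Y$ from $\{I_k:k\in T\}$ in $\mathcal G^+$.
- **(b)** $Y_{[m]}\perp\!\!\!\perp T_{[r]}\mid T_{[m]},Z_{[r]}$ for all $m<r$.
- **(c)** $e$ and $g$ are variation independent.
- **(d)** $P^{uv}(y\mid t,z)=P^{uv}(y\mid do(t),z)$ for all $y,t,z$, in almost every cell.

For a single treatment, (a) is the back-door criterion. Statements (b) and (c) depend only on the law of the observed array; for (c), see Lemma 5. Statement (d) says that there is no confounding bias.

**Theorem 3 (Independent conditionals are causal).** *Consider any two-way causal model.*

1. *Suppose that the mechanisms of $T$ vary across rows and columns, and that the mechanisms of the parents of $T$ outside $T\cup Z$ vary across rows. Then (b) implies (d), and (c) implies (d).*
2. *Statement (a) implies (c). In an ICM model it also implies (b).*
3. *If every random table $\theta_k(a_k,b_k)$ has a density on $\Theta_k$, then (d) implies (a).*

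*In particular, the four statements are equivalent in a variable ICM model whose tables have densities.*

Part 1 is the substance of the theorem. It asks for no variation in the remaining mechanisms, so a downstream outcome mechanism may be the same in every cell. The observed cell distributions are functions of the infinite array (Lemma 4). Hence, when (b) or (c) holds, the array determines the causal effect in each of its cells.

The idea of the proof is as follows. For one treatment we can write
$$e=\langle\psi,\pi\rangle,\qquad g=\frac{\langle\psi,\rho\rangle}{\langle\psi,\pi\rangle},$$
where $\psi$ comes from the treatment mechanism and $\pi,\rho$ come from the other mechanisms. Multiplying $g$ by the propensity of its own column clears its denominator. Under (b) or (c), the propensities of many other columns must clear it too. Variation across columns lets us combine those propensities into a constant, so $g$ had no denominator to begin with. Variation across rows then forces $\rho\propto\pi$. Thus $g$ does not depend on how the treatment was assigned. Appendix C makes this precise.

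**Theorem 4 (Identifiability).** *Let $\mathcal M$ be a variable two-way causal model. Let $\mathcal M'$ be any two-way causal model, with graph $\mathcal G'$, whose observed array has the same law. Both may have hidden nodes and dependent labels.*

1. *Every closed set $C$ of $\mathcal M'$ is closed in $\mathcal M$, and every edge of $\mathcal G_O$ into $C$ is an edge of $\mathcal G'_O$.*
2. *If $\mathcal M'$ has no hidden nodes, then $\mathcal M$ has no confounded pair, and the two models give the observed array the same law under every intervention $do(t)$ with $T\subseteq O$.*
3. *If both models are variable and have no hidden nodes, then $\mathcal G=\mathcal G'$.*

So if any model without hidden variables fits the data, its causal predictions are correct. Causal sufficiency becomes a conclusion.

**Connection to exchangeable sequences.** When no mechanism depends on the column, the rows are i.i.d. copies of an exchangeable sequence. This is the multi-environment setting of Guo et al. (2023), and both theorems fail there (Example 2). Variation independence is also uninformative in that setting: if the joint table has a positive density, the factors of every factorization can be recombined freely. The second grouping is what turns it into a causal criterion.

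## 5 Causal Structure Learning in a Single Array

Suppose we observe one $n\times n$ corner. Its $\lfloor n/r\rfloor$ disjoint diagonal $r\times r$ blocks share no row or column, so they are i.i.d.

For a statement $A\perp\!\!\!\perp B\mid C$ about an $r\times r$ corner, define its *defect*
$$\delta=\max_{a,b,c}\,\bigl|p(a,b,c)\,p(c)-p(a,c)\,p(b,c)\bigr|,$$
where $p$ is the law of $(A,B,C)$. Let $\hat\delta$ be the same quantity computed from the block frequencies. Put $q=\prod_{k\in O}q_k$. At level $\alpha\in(0,1)$, reject the statement if
$$\hat\delta>4\varepsilon_r,\qquad \varepsilon_r=\sqrt{\frac{\log(8r\,2^r q^{r^2}/\alpha)}{2\lfloor n/r\rfloor}}.$$
Reject (b) if one of its statements with $m<r\le n$ is rejected.

The following two lemmas reduce structure learning to such tests.

**Lemma 1.** *Let $Z$ be closed and $k\in O\setminus Z$. Put $T=\{k\}$ and $Y=O\setminus(Z\cup\{k\})$. If $Z\cup\{k\}$ is closed, then (a) holds. In a variable model, (d) implies that $Z\cup\{k\}$ is closed.*

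**Lemma 2.** *Let $k\in O\setminus Z$ and $j\in Z$, with $Z$ and $Z\cup\{k\}$ closed. If $j\to k$ is not an edge of $\mathcal G_O$, then $P^{uv}(x_k\mid z)$ does not depend on $z_j$. If it is an edge and the model is variable, this conditional depends on $z_j$ in almost every cell. In a variable ICM model, the edge is absent if and only if*
$$X_{k;[2]}\perp\!\!\!\perp X_{j;[2]}\mid (Z\setminus\{j\})_{[2]}.\tag{3}$$

Algorithm 1 in Appendix D grows a closed set one node at a time using Lemma 1, and finds the parents of each new node using Lemma 2. It makes at most $|O|^2$ tests.

**Theorem 5 (Testing and discovery).**

1. *In an ICM model satisfying (a), the test of (b) rejects with probability at most $\alpha$, for every $n$.*
2. *Assume the hypothesis of Theorem 3(1) and take $\alpha=n^{-2}$. If (d) fails, then almost surely the test rejects for all large $n$.*
3. *In a variable ICM model, with $\alpha=n^{-2}$, Algorithm 1 almost surely returns the largest closed set and the restriction of $\mathcal G_O$ to it, for all large $n$. In particular, it returns all of $\mathcal G_O$ when there is no confounding, and reports confounding otherwise.*

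The results also apply to the layers of one undirected multiplex network, generated as in Definition 2 with one label vector per vertex and symmetric mechanisms. The edges between odd and even vertices form a two-way array.

## 6 Examples

We give exact examples in place of simulations. In Examples 2–4, $H$ is hidden, the edges are $H\to T$, $H\to Y$ and $T\to Y$, and $Z=\emptyset$.

**Example 1 (Crossed random effects).** Let all variables be binary, with
$$\operatorname{logit}\theta_k(1\mid\mathbf{pa})=\xi_{k,i}+\zeta_{k,j}+\lambda_{k,\mathbf{pa}}$$
in cell $(i,j)$. The vectors $(\xi_{k,i})_k$ and $(\zeta_{k,j})_k$ are nondegenerate Gaussian, with arbitrary correlations across $k$. For each $k$, the constants $\lambda_{k,\mathbf{pa}}$ are distinct.

The entries $\theta_k(1\mid\mathbf{pa})$ are rational functions of $\exp(\xi_{k,i}+\zeta_{k,j})$ with distinct poles. A nonzero affine combination of them therefore has finitely many zeros. The model is variable, and Theorem 4 applies at every such parameter value.

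**Example 2 (One grouping is not enough).** Let $H,T,Y$ be binary. Each row draws their joint table uniformly from the simplex, and columns have no effect. By the aggregation and neutrality properties of the Dirichlet law, $P(H)$, $P(T\mid H)$ and $P(Y\mid H,T)$ are independent with smooth positive densities. So every mechanism varies across rows.

The table of $(T,Y)$ is Dirichlet$(2,2,2,2)$. Hence $P(T)$ is independent of $P(Y\mid T)$, and $P(Y)$ is independent of $P(T\mid Y)$. The confounded graph, $T\to Y$ and $Y\to T$ all give ICM models with the same observed law. Statements (b) and (c) hold. The equation in (d) is a nontrivial polynomial constraint and fails almost surely. Transposing the array shows that variation across columns alone is also insufficient.

**Example 3 (The confounder must vary).** Let $H=(H_0,H_1)$ be uniform on $\{\pm1\}^2$ in every cell. Let $T,Y\in\{0,1\}$, with
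$$P(T=1\mid H)=p+(1-p)s_0H_0+p\,s_1H_1+s_2H_0H_1,\qquad P(Y=1\mid t,H)=\tfrac12+\tfrac14H_t.$$
Here $p-\frac12,s_0,s_1,s_2$ are independent arrays. Each is the sum of independent row and column effects that are uniform on $[-0.01,0.01]$. The treatment mechanism varies in both directions, and
$$P(T=1)=p,\qquad P(Y=1\mid T=1)=\tfrac12+\tfrac{s_1}4,\qquad P(Y=1\mid T=0)=\tfrac12-\tfrac{s_0}4.$$
Thus (b) and (c) hold, although $P(Y=1\mid do(t))=\frac12$.

**Example 4 (Real-valued variables).** Let $(H,T,Y)_{ij}=\xi_i+\zeta_j+\epsilon_{ij}$, with all summands i.i.d. $N(0,\Sigma)$. For any ordering of any subset of the variables, the successive regression residuals form independent arrays. Each residual is a row effect plus a column effect plus noise. All three graphs of Example 2 again fit, so the theorems do not carry over unchanged to real-valued variables.

## 7 Discussion

**Causal exchangeability.** Theorem 2 is the array counterpart of the causal de Finetti theorem of Guo et al. (2023). Its step for a single node is close to the representation theorems for relatively exchangeable structures of Crane and Towsner (2018) and Ackerman (2015); see also Austin and Tao (2010). We include a short direct proof and claim little novelty for that step. Reizinger et al. (2025) reduce the variability needed for bivariate discovery from sequences, while retaining faithfulness. The Dirichlet obstruction is classical (Dawid and Lauritzen, 1993; Geiger and Heckerman, 1997). Dhir et al. (2024) identify priors that factorize in both directions as the obstacle to Bayesian selection of the causal direction.

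**Hidden confounding.** The idea that confounding appears as dependence between mechanisms is developed by Janzing and Schölkopf (2018), Karlsson and Krijthe (2023, 2025), Mameche et al. (2024) and Nanavati et al. (2026). The closest results are those of Karlsson and Krijthe. Statement (b) is an array version of their 2023 criterion, which detects confounding under faithfulness. Their 2025 paper tests independence of propensity and outcome parameters and analyses detection in a linear Gaussian model. To our knowledge, Theorem 3 is the first nonparametric guarantee of this kind that assumes neither faithfulness nor genericity.

Variation independence is the basis of weak exogeneity, which Engle et al. (1983) distinguish from invariance under intervention. Theorem 3 gives conditions under which the first implies the second. It also gives conditions for testing unconfoundedness given latent row and column factors, which causal matrix completion assumes (Agarwal et al., 2026).

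**Causal structure learning.** Relational data are known to provide additional orientation rules under faithfulness and causal sufficiency (Maier et al., 2013). Recent multi-environment results identify the graph for bijective structural models (Montagna and Locatello, 2026) and for linear models with latent confounders (Xu et al., 2026). They exploit the form of the structural equations, and the former needs only two auxiliary environments. Our results need many rows and columns, but impose no functional form and no invariant mechanism.

**Limitations.** All variables, including hidden ones, are categorical. Variation of hidden mechanisms is an assumption that the data cannot confirm (Example 3). Definition 3 excludes models with finitely many row or column types. We do not bound the block size at which (b) first fails, so Theorem 5 gives no uniform rate. With dependent labels we prove identifiability, but the level of the test is guaranteed only for ICM models. When confounding is present, we detect it but do not identify the effect.

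**Conclusion.** With one grouping, independence of mechanisms can be imitated by a wrong direction or a hidden confounder. With two crossed groupings and varying categorical mechanisms it cannot, and even the freedom to recombine two conditionals certifies that the outcome conditional is causal.

## A Graphical Terminology

The set $\mathbf{AN}(S)$ consists of $S$ and its ancestors. The *family* of a node is the node together with its parents. The *moral graph* joins any two nodes that lie in a common family. We use two published facts.

- $S$ d-separates $A$ from $B$ if and only if it separates them in the moral graph of $\mathbf{AN}(A\cup B\cup S)$ (Lauritzen et al., 1990).
- For finite alphabets of size at least two, a conditional independence that holds for all positive tables on a DAG is a d-separation (Meek, 1995).

The marginal law of a set $S$ involves only the tables of $\mathbf{AN}(S)$. If $Z$ is closed, then $\mathbf{AN}(Z)=\bigcup_{j\in Z}B_j$, because this union contains the parents of its members. In that case $\mathbf{AN}(Z)$ is disjoint from $B_k$ for every $k\in O\setminus Z$. In particular, $Z$ contains no descendant of such a $k$.

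## B Proof of Causal Aldous–Hoover

For bounded $\Delta$ and independent i.i.d. row and column labels, the expectation $\mathbb E\prod_{i,j\le2}\Delta(u_i,v_j)$ is the sum of the fourth powers of the singular values of the integral operator with kernel $\Delta$. Therefore
$$\mathbb E\prod_{i,j\le2}\Delta(u_i,v_j)=0\quad\Longrightarrow\quad\Delta=0\ \text{a.e.}\tag{4}$$

**Proof of Theorem 2.** Assume (2). Exchangeability is clear. Summing out the descendants of $k$ shows that the conditional law of $X_{k;[r]}$ given $\mathbf{ND}_{k;[r]}$ is the $k$th factor of (2) for the corner $[r]$. Summing over the cells outside $[m]$ leaves a function of $x_{k;[m]}$ and $\mathbf{pa}_{k;[m]}$. This is condition 2.

Conversely, assume conditions 1 and 2. Fix $k$, let $N$ be the number of configurations of its parents, and put
$$\kappa_m(x\mid w)=\mathbb P(X_{k;[m]}=x\mid\mathbf{PA}_{k;[m]}=w).$$
The laws $N^{-m^2}\kappa_m(x\mid w)$ are invariant under row and column permutations. They are consistent in $m$, by condition 2 with $r=m+1$. So they define a separately exchangeable array $(W^*,X^*)$ in which the entries of $W^*$ are i.i.d. uniform.

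Represent this array by $p(w,x;\gamma,a,b)$ as in Theorem 1. For fixed $w$, put $\Delta=\sum_xp(w,x;\cdot)-1/N$. Then
$$\mathbb E\prod_{i,j\le2}\Delta(\gamma,a_i,b_j)=\mathbb E\prod_{i,j\le2}\bigl(1\{W^*_{ij}=w\}-1/N\bigr)=0.$$
The conditional expectation of the left-hand product given $\gamma$ is nonnegative, so it vanishes almost surely. By (4), $\Delta=0$ a.e. Hence $\theta_k(x\mid w;\cdot)=Np(w,x;\cdot)$ is a table, after modification on a null set, and $\kappa_m$ equals the $k$th factor of (2). The chain rule in a topological order, with condition 2 for $r=m$, gives (2). ∎

## C Proof of Identifiability Results

All $\sigma$-fields are completed.

### C.1 Extrapolation and recovery

A function of several tables is *multi-affine* if it is affine in each table separately. Every probability under (1), with or without an intervention, is multi-affine.

**Lemma 3 (Extrapolation).** *Suppose that the mechanisms of a set $L$ of nodes vary across rows.*

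1. *For almost every $(b_l)_{l\in L}$, every nonzero multi-affine function is nonzero at $(\theta_l(a_l,b_l))_{l\in L}$ for almost every $(a_l)_{l\in L}$.*
2. *Let $\Phi$ be multi-affine in the tables of $L$, with coefficients depending measurably on the labels outside $L$. If $\Phi$ vanishes in almost every cell, then for almost all labels outside $L$ it vanishes for all tables of $L$, including deterministic ones.*

*Proof.* Fix each $b_l$ outside the null set of Definition 3, and induct on $|L|$. Expand the function in an affine basis for the last table. Some coefficient is a nonzero multi-affine function of the other tables, so it is nonzero a.e. Where it is nonzero, we have a nonzero affine function of the last table, and Definition 3 applies. Part 2 follows from part 1 by Fubini's theorem. ∎

The next two lemmas are versions of known facts about exchangeable arrays and graph limits (Aldous, 1981; Hoover, 1979; Borgs et al., 2010). We prove the forms that we need.

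**Lemma 4 (Recovery).** *Given the labels, let $\xi_{ij}$ be independent Bernoulli variables with means $f(u_i,v_j)$. Then each $f(u_i,v_j)$ is a limit in probability of statistics of $\xi$ whose definition does not depend on $f$, $\mu$ or $\nu$.*

*Proof.* Take $i=j=1$. Let $A:L^2(\nu)\to L^2(\mu)$ have kernel $f$, so that $\|A\|\le1$. For $p\ge1$, consider the products
$$\xi_{1j_1}\xi_{i_1j_1}\xi_{i_1j_2}\cdots\xi_{i_pj_p}\xi_{i_p1}$$
along a fixed sequence of paths that share only row 1 and column 1. Given $(u_1,v_1)$, these products are i.i.d. Their averages converge to the kernel of $(AA^*)^pA$ at $(u_1,v_1)$.

The operator $A-(I-AA^*)^NA$ is a fixed linear combination of these operators. By the singular value decomposition, it converges to $A$ in Hilbert–Schmidt norm as $N\to\infty$. So its kernel converges to $f$ in $L^2$. ∎

**Lemma 5 (Coupling).** *If two models have the same observed law, there are couplings $\hat\mu$ of their row laws and $\hat\nu$ of their column laws such that their observed cell distributions agree $\hat\mu\otimes\hat\nu$-almost everywhere. Consequently, (c) holds in both models or in neither.*

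*Proof.* Generate the observed array. Given the array, draw the labels of the two models independently from their conditional laws. By Lemma 4, the two observed distributions of cell $(1,1)$ agree almost surely.

The sequence of paired row labels and the sequence of paired column labels can be permuted separately without changing their joint law. By de Finetti's theorem for partial exchangeability (Aldous, 1985, §3), they are independent i.i.d. sequences given their limiting empirical laws $\hat\mu,\hat\nu$. These laws have the required marginals by the law of large numbers. Almost any realization of $(\hat\mu,\hat\nu)$ will therefore do.

The row $L^2$ spaces of both models embed isometrically in $L^2(\hat\mu)$. There the profiles of paired columns coincide, which proves the claim about (c). ∎

### C.2 From conditional independences to profiles

Let $P_Z^{uv}$ and $P_{TZ}^{uv}$ be the cell marginals of $Z$ and of $(T,Z)$. For a random column $v$, put
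$$W_0=P_Z[v],\qquad W_1=P_{TZ}[v],\qquad W_2=g[v].$$
Both $W_0$ and $e[v]$ are functions of $W_1$.

**Lemma 6.** *Statement (b) implies $W_2\perp\!\!\!\perp W_1\mid W_0$.*

*Proof.* Let $\mathcal T_0,\mathcal T_1,\mathcal T_2$ be the $\sigma$-fields generated by the arrays $(P_Z^{u_iv_j})$, $(P_{TZ}^{u_iv_j})$ and $(g^{u_iv_j})$. Note that $\mathcal T_0\subseteq\mathcal T_1$. In this proof, $T$ and $Z$ without subscripts denote the infinite data arrays.

*Step 1: $\mathcal T_2\perp\!\!\!\perp\mathcal T_1\mid\mathcal T_0$.* Fix $m\times m$ patterns $y,t,z$ and put
$$\Psi=\prod_{i,j\le m}g^{u_iv_j}(y_{ij}\mid t_{ij},z_{ij}),\qquad\Lambda=\mathbb E[\Psi\mid\mathcal T_1].$$
By Lemma 4, $\mathcal T_1\subseteq\sigma(T,Z)$. Also, $(T,Z)$ is independent of the labels given $\mathcal T_1$. Hence $\Lambda=\mathbb E[\Psi\mid T,Z]$. On the event $\{T_{[m]}=t,\,Z_{[m]}=z\}$, this equals $\mathbb P(Y_{[m]}=y\mid T,Z)$.

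Let $r\to\infty$ in (b). By martingale convergence, $\Lambda$ agrees on this event with a bounded function $\Gamma$ of $Z$ alone. Given the labels and $Z$, the event $\{T_{[m]}=t\}$ has positive probability. So $\Lambda=\Gamma$ almost surely on $\{Z_{[m]}=z\}$. Conditioning on the labels gives
$$\Lambda=\frac{\mathbb E[\Gamma\,1\{Z_{[m]}=z\}\mid\text{labels}]}{\mathbb P(Z_{[m]}=z\mid\text{labels})}.$$
The law of $Z$ given the labels is $\mathcal T_0$-measurable, and therefore so is $\Lambda$.

Now generate an auxiliary array whose cells are independent given the labels. In each cell, draw $(t^*,z^*)$ uniformly and then $y^*$ from $g^{u_iv_j}(\cdot\mid t^*,z^*)$. Given the labels, its pattern probabilities are constant multiples of the variables $\Psi$. So the auxiliary array is independent of $\mathcal T_1$ given $\mathcal T_0$. By Lemma 4 it determines $\mathcal T_2$.

*Step 2: from arrays to one column.* We use a kernel argument in the style of Fukumizu et al. (2007). Let $C$ bound the squared norms of the profiles. For $s=0,1,2$, let $A_s$ be the operator on $L^2(\nu)$ with kernel
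$$\kappa_s(v,v')=\exp\bigl(\langle W_s(v),W_s(v')\rangle-C\bigr).$$
It is Hilbert–Schmidt with norm at most one, and
$$\langle f,A_sf\rangle=\exp(-C)\sum_{p\ge0}\bigl\|\mathbb E[f\,W_s^{\otimes p}]\bigr\|^2/p!\,.$$
Thus $A_s\ge0$. Moreover, $A_sf=0$ exactly when $f$ is orthogonal to all polynomials in the bounded coordinates of $W_s$, that is, when $\mathbb E[f\mid W_s]=0$.

Put $\Pi f=f-\mathbb E[f\mid W_0]$, and let $\tilde\kappa$ be the kernel of $\Pi A_1\Pi$. Averaging over rows shows that $\kappa_s(v_j,v_{j'})$ is $\mathcal T_s$-measurable. Averaging over disjoint chains of columns then shows that the kernel of each $A_0^pA_1A_0^{p'}$ at $(v_1,v_2)$ is $\mathcal T_1$-measurable. Since $(I-A_0)^N\to\Pi$ strongly,
$$(I-A_0)^NA_1(I-A_0)^N\longrightarrow\Pi A_1\Pi$$
in Hilbert–Schmidt norm. Hence $\tilde\kappa(v_1,v_2)$ is $\mathcal T_1$-measurable.

The field $\mathcal T_0$ is contained in the one generated by the row labels, $W_0(v_1)$ and $v_2,v_3,\dots$. Since $\tilde\kappa(\cdot,v_2)$ lies in the range of $\Pi$, we get $\mathbb E[\tilde\kappa(v_1,v_2)\mid\mathcal T_0]=0$. By Step 1,
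$$\operatorname{tr}(A_2\,\Pi A_1\Pi)=\mathbb E\bigl[\kappa_2(v_1,v_2)\,\tilde\kappa(v_1,v_2)\bigr]=0.$$
Both $A_2$ and $\Pi A_1\Pi$ are positive. So every eigenvector $f$ of $A_2$ with positive eigenvalue satisfies $A_1\Pi f=0$, which means $\mathbb E[f\mid W_1]=\mathbb E[f\mid W_0]$. These eigenvectors span a dense subspace of $L^2(\sigma(W_2))$. ∎

### C.3 A division lemma

A function $f(a,a')$ has *finite rank* if it equals a finite sum $\sum_sf_s(a)f'_s(a')$ of measurable products almost everywhere. A map into $\mathbb R^K$ *avoids hyperplanes* if the preimage of every proper linear subspace is null.

**Lemma 7 (Division).** *Let $\psi(a)$ and $\pi(a')$ be measurable maps into $(0,\infty)^K$ that avoid hyperplanes, and let $\rho(a')\in\mathbb R^K$ be measurable. If*
$$f(a,a')=\frac{\langle\psi(a),\rho(a')\rangle}{\langle\psi(a),\pi(a')\rangle}$$
*is positive and has finite rank, then $\rho(a')$ is a scalar multiple of $\pi(a')$ for almost every $a'$.*

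*Proof.* Identify functions of $a$ that agree almost everywhere. Let $\mathcal F$ be a vector space of least dimension that contains $f(\cdot,a')$ for almost every $a'$. Its dimension $p$ is finite and positive. By minimality, for each proper subspace of $\mathcal F$, the set of $a'$ with $f(\cdot,a')$ outside that subspace is not null.

We can therefore choose points $a'_{js}$, for $j\le K$ and $s\le p$, one after another, so that:

- for each $j$, the functions $f(\cdot,a'_{j1}),\dots,f(\cdot,a'_{jp})$ form a basis of $\mathcal F$;
- each $\pi(a'_{js})$ lies outside the span of any $K-1$ or fewer of the earlier vectors.

The second requirement excludes only a null set at each step. It makes any $K$ of the chosen vectors linearly independent.

Define homogeneous polynomials of degree $p$ by
$$D_j(x)=\prod_{s\le p}\langle x,\pi(a'_{js})\rangle,\qquad j=1,\dots,K.$$
A common zero $x\in\mathbb C^K$ annihilates $K$ independent linear forms, so $x=0$. By Hilbert's Nullstellensatz, the ideal $(D_1,\dots,D_K)$ contains all monomials of some degree $N\ge p$. Taking real parts and homogeneous components, every real form of degree $N$ can be written as $\sum_jD_jE_j$, with real forms $E_j$ of degree $N-p$.

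Let $\mathcal P$ be the finite-dimensional space of functions $a\mapsto R(\psi(a))$, where $R$ is a real form of degree $N$. Take $\phi\in\mathcal F$. Expanding $\phi$ in the $j$th basis shows that $\phi\,D_j(\psi)$ is a form of degree $p$ in $\psi$. Hence multiplication by $\phi$ maps $\mathcal P$ into itself.

Let $\chi$ be the characteristic polynomial of this linear map. The Cayley–Hamilton theorem gives $\chi(\phi)\,\psi_1^N=0$. Since $\psi_1>0$, the function $\phi$ takes only finitely many values outside a null set.

So for almost every $a'$ there is a number $c$ such that $f(\cdot,a')=c$ on a set of positive measure. On that set, $\langle\psi(a),\rho(a')-c\,\pi(a')\rangle=0$. Since $\psi$ avoids hyperplanes, $\rho(a')=c\,\pi(a')$. ∎

### C.4 Proof of Theorem 3

**Part 1.** Fix values $y,t,z$, and regard $e$ and $g$ as scalars. Fix $k\in T$. Write $u=(a,a')$ and $v=(b,b')$, where $a$ and $b$ are the labels of $k$.

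Let $H=\mathbf{PA}_k\setminus(T\cup Z)$. Index its configurations by $h=1,\dots,K$, with $K=1$ if $H$ is empty. Define three vectors in $\mathbb R^K$.

- $\psi_h(a,b)$ is the probability that $\theta_k(a,b)$ gives to $t_k$ when the parents are set according to $(h,t,z)$.
- $\pi_h$ is the sum of $\prod_{l\ne k}\theta_l$ over all configurations agreeing with $(h,t,z)$, divided by $P(z)$.
- $\rho_h$ is defined like $\pi_h$, with the configurations also required to agree with $y$.

Since $Z$ contains no descendant of $k$, the probability $P(z)$ does not involve $\theta_k$. So $\pi$ and $\rho$ depend only on $(a',b')$, and
$$e=\langle\psi,\pi\rangle,\qquad e\,g=\langle\psi,\rho\rangle.\tag{5}$$

*Step 1: hyperplanes.* For $c\ne0$, the function $\langle c,\psi\rangle$ is a nonzero affine function on $\Theta_k$. Hence $\psi(\cdot,b)$ avoids hyperplanes for almost every $b$, and $\psi(a,\cdot)$ does so for almost every $a$.

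Next, $P(z)\langle c,\pi\rangle$ is multi-affine in the tables of $H$. If those tables are point masses at $h$, it equals $c_h$ times a positive number. So it is a nonzero multi-affine function, whatever the other labels are. By Lemma 3(1) and Fubini's theorem, $\pi(\cdot,b')$ avoids hyperplanes for almost every $b'$.

*Step 2: recombining columns.* We show that each of (b) and (c) implies the following.

> $(\star)$ For almost every $v$ there is a $\tilde b'$ such that, for almost every $\tilde b$, the function $(a,a')\mapsto e^{u,(\tilde b,\tilde b')}\,g^{uv}$ has finite rank.

Let $\mathcal R$ be the set of pairs of $[0,1]$-valued functions of $(a,a')$ whose product is the kernel of an operator of rank at most $K$ between the Lebesgue $L^2$ spaces. This set is closed under convergence in measure, because Hilbert–Schmidt limits preserve the rank bound. So it is Borel. By (5), $(e[v],g[v])\in\mathcal R$ for every $v$.

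Under (c), it follows that $(e[\tilde v],g[v])\in\mathcal R$ for almost every pair $(\tilde v,v)$. Fubini's theorem gives $(\star)$.

Under (b), draw $\tilde v=(\tilde b,\tilde b')$ and $v$ conditionally i.i.d. given $W_0$. By Lemma 6, $(e[\tilde v],g[v])$ has the law of $(e[v],g[v])$, so it lies in $\mathcal R$ almost surely. Now $W_0(\tilde v)$ is a function of $\tilde b'$. Hence the law of $\tilde b$ given $(\tilde b',v)$ equals its law given $\tilde b'$, which has a positive density. This gives $(\star)$ again.

*Step 3: $g$ has finite rank.* Fix $v$ and $\tilde b'$ as in $(\star)$, and draw $b^1,\dots,b^K$ independently and uniformly. By Step 1, for almost every $a$ the vectors $\psi(a,b^s)$ almost surely form a basis. By Fubini's theorem, we can fix $b^1,\dots,b^K$ so that they give a basis for almost every $a$, and so that each satisfies the conclusion of $(\star)$.

Cramer's rule gives measurable functions $c_s$ with $\sum_sc_s(a)\,\psi(a,b^s)=(1,0,\dots,0)$. Then $\sum_sc_s(a)\,e^{u,(b^s,\tilde b')}=\pi_1(a',\tilde b')>0$, and so
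$$g^{uv}=\frac1{\pi_1(a',\tilde b')}\sum_{s=1}^Kc_s(a)\,\Bigl[e^{u,(b^s,\tilde b')}\,g^{uv}\Bigr].$$
Each bracket has finite rank. Hence so does $(a,a')\mapsto g^{uv}$.

*Step 4: intervention.* By (5), Step 1 and Lemma 7, $\rho\propto\pi$ in almost every cell. Thus $g=\rho_1/\pi_1$ almost everywhere, and this ratio does not involve the labels of $k$.

This holds for every $k\in T$. Integrating out their labels one node at a time shows that $g=\bar g$ almost everywhere, for a function $\bar g$ of the labels outside $T$. The expression $P(y,t,z)-\bar g\,P(t,z)$ is multi-affine in the tables of $T$ and vanishes in almost every cell. By Lemma 3(2), we may replace those tables with point masses at $t$. This gives
$$P(y,z\mid do(t))=\bar g\,P(z\mid do(t))$$
in almost every cell, which is (d).

**Part 2.** Put $S=T\cup Z$. In the moral graph of $\mathbf{AN}(Y\cup S)$ in $\mathcal G$, let $C$ consist of $Y$ and the nodes connected to $Y$ by paths avoiding $S$. Let $J$ be the set of nodes of $\mathbf{AN}(Y\cup S)$ whose families meet $C$. These families lie in $C\cup S$. By (a), $J\cap T=\emptyset$, since otherwise some $I_k$ would be adjacent to $C$ in the moral graph for $\mathcal G^+$.

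Summing out the other variables gives
$$P(y,t,z)=Q_1(y,t,z)\,Q_2(t,z),\qquad Q_1=\sum_{x_{C\setminus Y}}\prod_{l\in J}\theta_l,$$
where $Q_2$ involves only tables outside $J$.

We claim that $\bar Q_1=\sum_yQ_1$ does not depend on $t$. The nodes of $J\setminus\mathbf{AN}(S)$ lie in $C$, and their factors sum to one in reverse topological order. From any other node of $J$, follow a directed path until it first meets $S$. The endpoint lies in $J$, hence in $Z$. So the starting node is in $\mathbf{AN}(Z)$, and its family contains no node of $T$. This proves the claim.

Thus $g=Q_1/\bar Q_1$ depends only on the labels in $J$, and $e=Q_2/\sum_tQ_2$ depends only on the others. Form a hybrid column by taking the labels in $J$ from $v$ and the others from an independent $\tilde v$. Its profiles are $(e[\tilde v],g[v])$. Its law has a density, so it is absolutely continuous with respect to $\nu$. This proves (c).

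In an ICM model, the two groups of labels are independent. Therefore
$$\mathbb P(y_{[m]},t_{[r]},z_{[r]})=\mathbb E\Bigl[\prod_{[m]}Q_1\prod_{[r]\setminus[m]}\bar Q_1\Bigr]\;\mathbb E\Bigl[\prod_{[r]}Q_2\Bigr],$$
where the products run over cells. The first factor does not involve $t$ outside $[m]$, and the second does not involve $y$. This proves (b).

**Part 3.** After clearing denominators, (d) is a polynomial equation in the tables. It holds on a set of positive Lebesgue measure, so it holds for all positive tables. Hence $P(y\mid t,z)$ is unchanged by any change to the tables of $T$.

Make each $I_k$ binary and take any positive tables on $\mathcal G^+$. Conditioning on $(I_k)_{k\in T}$ gives a distribution on $\mathcal G$ in which only the tables of $T$ depend on the conditioning values. So $Y\perp\!\!\!\perp(I_k)_{k\in T}\mid T,Z$. Meek's theorem gives (a). ∎

### C.5 Proofs of Lemmas 1 and 2

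To *copy along* a directed path means to replace the table of each node after the first with a deterministic one. The new table outputs 1 if the preceding node equals 1, and outputs 2 otherwise.

**Proof of Lemma 1.** Suppose that $Z\cup\{k\}$ is closed. The parents of nodes of $B_k$ lie in $B_k\cup Z$. If a hidden node of $B_k$ has a child in $\mathbf{AN}(O)$, that child lies in some $B_j$. The hidden node then lies in $B_j\cap B_k$, so $j=k$.

Consequently, in the moral graph of $\mathbf{AN}(O)\cup\{I_k\}$, every edge leaving $\{I_k\}\cup(B_k\setminus\{k\})$ ends in $Z\cup\{k\}$. This is (a).

Now suppose that the model is variable, (d) holds, and $Z\cup\{k\}$ is not closed. Then some $j\in Y$ is a $\mathcal G_O$-parent of $k$ or is confounded with $k$. In either case $B_j$ contains an ancestor of $k$. Take a directed path within $B_j$ from that ancestor to $j$, and let $l$ be the last ancestor of $k$ on it. Then $l\ne k$ and $l\notin\mathbf{AN}(Z)$. Fix $z$. By (d), in almost every cell,
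$$P(X_j=1,X_k=1\mid z)=P(X_k=1\mid z)\,P(X_j=1\mid do(X_k=1),z).$$
The nodes after $l$ on the path lie outside $\mathbf{AN}(Z\cup\{k\})$, so both sides are multi-affine in their tables. By Lemma 3(2) we may copy along the path from $l$ to $j$. The intervention on $k$ affects neither $l$ nor $Z$, so we obtain, in almost every cell,
$$P(X_l=1,X_k=1\mid z)=P(X_k=1\mid z)\,P(X_l=1\mid z).$$
Next take a directed path from $l$ to $k$. Its nodes after $l$ lie outside $\mathbf{AN}(Z\cup\{l\})$, so both sides are multi-affine in their tables. Copying along this path gives
$$P(X_l=1\mid z)=P(X_l=1\mid z)^2.$$
This contradicts the positivity of the tables. ∎

**Proof of Lemma 2.** The set $\mathbf{AN}(Z\cup\{k\})$ is the disjoint union of $\mathbf{AN}(Z)$ and $B_k$, and the parents of nodes of $B_k$ lie in $B_k\cup Z$. Hence
$$P(x_k\mid z)=\sum_{x_{B_k\setminus\{k\}}}\ \prod_{l\in B_k}\theta_l(x_l\mid\mathbf{pa}_l).\tag{6}$$
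If $j\to k$ is not an edge of $\mathcal G_O$, this does not involve $z_j$.

If it is an edge, take $z,z'$ that differ only in $z_j=1$ and $z'_j=2$. Put $\Delta=P(X_k=1\mid z)-P(X_k=1\mid z')$. By (6), $\Delta$ is multi-affine. It equals 1 when we copy along a path from $j$ to $k$ through $B_k$. In a variable model, Lemma 3(1) therefore gives $\Delta\ne0$ in almost every cell.

In an ICM model, the labels of $B_k$ are independent of those of $\mathbf{AN}(Z)$. So
$$\mathbb P(x_{k;[2]}\mid z_{[2]})=\mathbb E\prod_{i,i'\le2}P^{u_iv_{i'}}(x_{k;ii'}\mid z_{ii'}).$$
If the edge is absent, (3) follows. Conversely, suppose that (3) holds and the edge is present. For the all-ones pattern $x_{k;[2]}$, the displayed probability is the same for all sixteen patterns with entries in $\{z,z'\}$. Their alternating sum gives $\mathbb E\prod_{i,i'\le2}\Delta(u_i,v_{i'})=0$. By (4), $\Delta=0$ a.e., a contradiction. ∎

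### C.6 Proof of Theorem 4

List $C$ in a topological order of $\mathcal G'_O$. Every initial segment is closed in $\mathcal M'$. We show by induction that it is closed in $\mathcal M$.

Let $Z$ be a segment that is closed in both models, and let $k$ be the next node. Take $T$ and $Y$ as in Lemma 1. In $\mathcal M'$, Lemma 1 gives (a), and Theorem 3(2) gives (c). Neither step uses variation. By Lemma 5, (c) holds in $\mathcal M$. There, Theorem 3(1) gives (d), and Lemma 1 shows that $Z\cup\{k\}$ is closed.

Under the coupling of Lemma 5, the two models have the same $P(x_k\mid z)$ in almost every cell. If $j\to k$ is an edge of $\mathcal G_O$, then $j\in Z$, and this conditional depends on $z_j$ by Lemma 2. Lemma 2 applied to $\mathcal M'$ shows that $j\to k$ is an edge of $\mathcal G'_O$. This proves part 1.

For part 2, take $C=O$. Then $O$ is closed in $\mathcal M$, so the sets $B_k$ are disjoint. By (6), in both models the observed cell distribution under $do(t)$ is $1\{x_T=t\}$ times the product, over $k\in O\setminus T$, of the conditionals of $x_k$ given its predecessors. These conditionals agree under the coupling, so the intervened arrays have the same law.

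Part 3 is part 1 applied in both directions. ∎

## D Algorithm

**Algorithm 1: causal discovery from one array.**

*Input:* the observed $n\times n$ corner and a level $\alpha$. Start with $Z=\emptyset$ and no edges. Repeat the following steps while $Z\ne O$.

1. For each $k\in O\setminus Z$, test (b) with $T=\{k\}$ and $Y=O\setminus(Z\cup\{k\})$. If every test rejects, report confounding and stop. Otherwise choose a $k$ that is not rejected.
2. For each $j\in Z$, test (3), and add the edge $j\to k$ if the test rejects. Then add $k$ to $Z$.

*Output:* the set $Z$ and the edges found.

**Proof of Theorem 5.** For a given $r$, the test of (b) involves fewer than $r$ statements. Each statement involves at most $4q^{r^2}$ nonempty events. By Hoeffding's inequality, the probability that one of their frequencies is wrong by more than $\varepsilon_r$ is at most
$$8r\,q^{r^2}\exp\bigl(-2\lfloor n/r\rfloor\varepsilon_r^2\bigr)=\alpha\,2^{-r}.$$
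So with probability at least $1-\alpha$, every statement satisfies $|\hat\delta-\delta|\le4\varepsilon_r$. On this event no true statement is rejected, and every statement with $\delta>8\varepsilon_r$ is rejected. The same bound covers the test of (3). Part 1 now follows from Theorem 3(2).

Take $\alpha=n^{-2}$. Then $\varepsilon_r\to0$ for each fixed $r$. By the Borel–Cantelli lemma, almost surely each of the finitely many possible tests of (b) or (3) is correct for all large $n$. Part 2 follows from Theorem 3(1).

For part 3, suppose that all tests are correct and that the current $Z$ is closed. By Lemma 1 and Theorem 3, Step 1 accepts $k$ exactly when $Z\cup\{k\}$ is closed. So $Z$ stays inside the largest closed set $C^*$. If $Z\ne C^*$, the first node of $C^*\setminus Z$ in a topological order is accepted. Hence the algorithm ends at $Z=C^*$. By Lemma 2, Step 2 finds exactly the edges of $\mathcal G_O$ within $C^*$. ∎
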